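\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\sH}{\mathcal H}
\newcommand{\sI}{\mathcal I}
\newcommand{\zbar}{\bar z}
\newcommand{\bbR}{\mathbb R}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inpr}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Sum-of-Squares Proof of the Incoherence Bound\\ for Sparse Kernel Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel mean becomes cheaper to evaluate when it is replaced by a combination of a few of its terms. Cruz Cort\'es and Scott bounded the resulting error by means of an incoherence parameter. We prove their bound by expanding one squared norm and averaging. The proof starts from the normal equations and needs no projection operator, no triangle or Cauchy--Schwarz inequality, and no auxiliary lemma. We also point out that the original statement tacitly requires the incoherence parameter to be nonnegative, and is false otherwise. The form proved here holds for all signs and implies the original whenever the parameter is nonnegative, as it is for every radial kernel.
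\end{abstract}

\section{Introduction}

Given points $x_1,\dots,x_n\in\bbR^d$ and a kernel $\phi$, the associated {\em kernel mean} is the function
$$
\zbar=\frac1n\sum_{i=1}^n z_i,\qquad z_i=\phi(\cdot,x_i).
$$
Kernel density estimators and empirical kernel mean embeddings are the standard examples. Each evaluation of $\zbar$ involves all $n$ terms, so for large samples one would like to keep only the terms in a small index set $\sI$, and to work with their best linear combination $z_\sI$.

The main theorem of Cruz Cort\'es and Scott \cite[Theorem 1]{cs} concerns the error of this replacement. For vectors $z_1,\dots,z_n$ in an inner product space, all of squared norm $C>0$, it asserts that
\begin{equation}\label{eq:cs}
\norm{\zbar-z_\sI}\le\paren{1-\frac{\abs{\sI}}{n}}\sqrt{\frac1C\paren{C^2-\nu_\sI^2}},
\qquad
\nu_\sI:=\min_{j\notin\sI}\,\max_{i\in\sI}\,\inpr{z_i,z_j}.
\end{equation}
This inequality is what leads those authors to select $\sI$ by $k$-center clustering.

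The purpose of this note is to give a simpler proof, which exhibits the slack in the squared bound as a sum of squares. One correction to the statement is unavoidable. Although \cite{cs} places no condition on the sign of the {\em incoherence} $\nu_\sI$, its proof uses $\nu_\sI\ge0$, and every negative value of $\nu_\sI$ admits a counterexample. We prove \eqref{eq:cs}, with the same constant and in the same generality, on the whole range $\nu_\sI\ge0$.

Section \ref{sec:formulation} sets up the problem, and Section \ref{sec:related} describes the earlier proofs. Section \ref{sec:bound} contains the new proof, followed by the counterexample. Section \ref{sec:radial} checks that the sign condition always holds in the application to radial kernels.

\section{Abstract Problem Formulation}\label{sec:formulation}

Let $\sH$ be a real inner product space, not necessarily complete, and let $z_1,\dots,z_n\in\sH$ have mean $\zbar$. We call these vectors {\em atoms}. Throughout, $\sI$ is a nonempty proper subset of $[n]:=\{1,\dots,n\}$. These are the sets for which $\nu_\sI$ is defined; for $\sI=[n]$ the error is zero.

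The vector $z_\sI=\sum_{i\in\sI}\alpha_iz_i$ is the least squares approximation of $\zbar$. As in \cite{cs}, its coefficients are obtained from the normal equations $K_\sI\alpha=\kappa_\sI$, where $K_\sI=(\inpr{z_i,z_\ell})_{i,\ell\in\sI}$ and $\kappa_\sI=(\inpr{\zbar,z_i})_{i\in\sI}$. Written row by row, these equations are
\begin{equation}\label{eq:normal}
\inpr{\zbar-z_\sI,z_i}=0\qquad\text{for all } i\in\sI.
\end{equation}
The matrix $K_\sI$ need not be invertible, since any solution will serve.

\section{Related Work and Contributions}\label{sec:related}

The earlier proofs known to us share one plan. They introduce the orthogonal projector $P$ onto the span of the selected atoms, and use its linearity and the triangle inequality to obtain
\begin{equation}\label{eq:old}
\norm{\zbar-z_\sI}\le\frac1n\sum_{j\notin\sI}\norm{z_j-Pz_j}.
\end{equation}
They then estimate the projection error of each discarded atom. In \cite{cs} this is done with Pythagoras' theorem and a lemma, proved from the Cauchy--Schwarz inequality, that expresses $\norm{Pz_j}$ as a maximum over a unit sphere. That paper credits the opening of its argument to Noumir, Honeine and Richard \cite{nhr}. Honeine \cite{honeine} gives related bounds for several sparsification criteria.

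The shortest earlier route we know avoids the lemma. Since $Pz_j$ is the best approximation of $z_j$ from the span, it is at least as good as any multiple of one selected atom, and the best such multiple is found by minimizing a quadratic. This comparison appears in \cite[Section IV-A]{honeine}. Kohout \cite[Theorems 2.4 and 2.6, Remark 2.20]{kohout} combines it with the triangle inequality to bound the projection error of a mean embedding, and inserting it in \eqref{eq:old} yields Theorem \ref{thm:bound} below. This route still rests on three facts: the linearity of $P$, the triangle inequality, and the best approximation property of each $Pz_j$.

From these works we keep the idea of matching each discarded atom with a multiple of one selected atom. The use of absolute inner products is also taken from the coherence literature \cite{honeine}. Two further ingredients are classical. Pairing an error vector with itself is the usual way of attaining the worst-case error of a quadrature rule \cite{dhp}, and our expansion is modeled on the proof that a variance equals a second moment minus a squared mean. What we offer is the resulting proof; we do not claim the inequality as new.

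\subsection*{Contributions}
\begin{itemize}
\item We replace both stages of the earlier plan by a single expansion. No individual atom is projected onto the span, and none of the three facts above is used. The only inequality about $\sH$ that enters is $\inpr{v,v}\ge0$.
\item We show that $\nu_\sI\ge0$ is exactly the range of values on which \eqref{eq:cs} is valid in general, and that radial kernels never leave this range.
\end{itemize}

\section{The Incoherence-Based Bound}\label{sec:bound}

\subsection{Proof by Expanding a Square}

To obtain a statement that is valid for all signs, define
$$
\mu_\sI:=\min_{j\notin\sI}\,\max_{i\in\sI}\,\abs{\inpr{z_i,z_j}}.
$$
Clearly $\mu_\sI\ge\nu_\sI$, so $\mu_\sI^2\ge\nu_\sI^2$ whenever $\nu_\sI\ge0$.

\begin{thm}\label{thm:bound}
If every atom has squared norm $C>0$, then
$$
\norm{\zbar-z_\sI}\le\paren{1-\frac{\abs{\sI}}{n}}\sqrt{\frac1C\paren{C^2-\mu_\sI^2}}.
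$$
In particular, \eqref{eq:cs} holds whenever $\nu_\sI\ge0$.
\end{thm}

\begin{proof}
Put $m=n-\abs{\sI}$ and $w=\frac nm(\zbar-z_\sI)$. The claim is that $\norm{w}^2\le C-\mu_\sI^2/C$. By \eqref{eq:normal}, $w$ is orthogonal to the selected atoms, and hence to $z_\sI$, so
$$
\frac1m\sum_{j\notin\sI}\inpr{w,z_j}=\frac nm\inpr{w,\zbar}=\norm{w}^2.
$$
For each $j\notin\sI$ choose $i(j)\in\sI$ such that $a_j:=\inpr{z_{i(j)},z_j}$ satisfies $\abs{a_j}\ge\mu_\sI$. Then
\begin{align*}
0&\le\frac1m\sum_{j\notin\sI}\norm{z_j-\frac{a_j}{C}\,z_{i(j)}-w}^2\\
&=\frac1m\sum_{j\notin\sI}\paren{C-\frac{a_j^2}{C}-2\inpr{w,z_j}+\norm{w}^2}
\;\le\; C-\frac{\mu_\sI^2}{C}-\norm{w}^2.\qedhere
\end{align*}
\end{proof}

The equality case can be read from the last display. The bound is attained exactly when $\abs{a_j}=\mu_\sI$ and $z_j=(a_j/C)z_{i(j)}+w$ for every $j\notin\sI$. For example, let $e_1,\dots,e_{k+1}$ be orthonormal, $\sI=[k]$ and $\nu\in[0,1]$. Take $z_i=e_i$ for $i\le k$ and $z_j=\nu e_1+\sqrt{1-\nu^2}\,e_{k+1}$ for $k<j\le n$. Then $C=1$, $\mu_\sI=\nu_\sI=\nu$, and the error equals $(1-k/n)\sqrt{1-\nu^2}$.

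\subsection{Necessity of the Sign Condition}

The proof in \cite{cs} establishes $\norm{Pz_j}\ge\nu_\sI/\sqrt C$ and then squares both sides, which is not justified when $\nu_\sI<0$. No other argument can cover that case. Fix any $\nu\in[-1,0)$, and in $\bbR^2$ take
$$
z_1=(1,0),\qquad z_2=\big(\nu,\sqrt{1-\nu^2}\,\big),\qquad z_3=(0,1),\qquad \sI=\{1\}.
$$
Here $C=1$ and $\nu_\sI=\min\{\nu,0\}=\nu$. The error is the second coordinate of $\zbar$, so
$$
\norm{\zbar-z_\sI}=\frac{1+\sqrt{1-\nu^2}}{3}>\frac23\sqrt{1-\nu^2},
$$
contrary to \eqref{eq:cs}. Rescaling gives the same conclusion for any $C>0$. Theorem \ref{thm:bound} does apply to this example, with $\mu_\sI=0$.

\section{Radial Kernels and the $k$-center Problem}\label{sec:radial}

It remains to confirm that the sign condition costs nothing where \cite{cs} uses the bound. We recall the class of kernels considered there.

\begin{defn}
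Suppose that $\phi(\cdot,x)\in\sH$ for every $x\in\bbR^d$. The kernel $\phi$ is {\em radial} if $\inpr{\phi(\cdot,x),\phi(\cdot,x')}=g(\norm{x-x'}_2)$ for all $x,x'$, where the profile $g:[0,\infty)\to\bbR$ is strictly decreasing.
\end{defn}

The definition does not ask for $g\ge0$, but this follows from a standard positive definiteness argument.

\begin{lemma}\label{lem:positive}
The profile of a radial kernel is nonnegative.
\end{lemma}

\begin{proof}
Given $t\ge0$ and $N\ge2$, place $y_1,\dots,y_N$ on a line with spacing $t$. All pairwise distances are at least $t$, so
$$
0\le\Big\|\frac1N\sum_{\ell=1}^N\phi(\cdot,y_\ell)\Big\|^2\le\frac{g(0)}{N}+\paren{1-\frac1N}g(t).
$$
Letting $N\to\infty$ gives $g(t)\ge0$.
\end{proof}

We thus recover the reduction on which the algorithm of \cite{cs} is based.

\begin{cor}
Let $\phi$ be radial, $z_i=\phi(\cdot,x_i)$ and $1\le k<n$. For $\abs{\sI}=k$, write $W_\sI=\max_{j\notin\sI}\min_{i\in\sI}\norm{x_i-x_j}_2$. Then
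$$
\norm{\zbar-z_\sI}\le\paren{1-\frac kn}\sqrt{g(0)-\frac{g(W_\sI)^2}{g(0)}}.
$$
The sets of size $k$ that minimize the right side are exactly those that minimize $W_\sI$, that is, the solutions of the $k$-center problem.
\end{cor}

\begin{proof}
By monotonicity and Lemma \ref{lem:positive}, we have $C=g(0)>g(1)\ge0$ and $\nu_\sI=g(W_\sI)\ge0$, so Theorem \ref{thm:bound} gives the inequality. Since $g$ is nonnegative and strictly decreasing, the right side is strictly increasing in $W_\sI$.
\end{proof}

\section{Conclusion}

The incoherence bound of Cruz Cort\'es and Scott follows from the normal equations and the nonnegativity of one sum of squares. For arbitrary atoms the bound must be read either with $\nu_\sI\ge0$ or with absolute inner products. For radial kernels it holds exactly as first stated, and so does its connection with the $k$-center problem.

\begin{thebibliography}{9}

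\bibitem{cs}
E.~Cruz Cort\'es and C.~Scott, ``Sparse approximation of a kernel mean,'' arXiv:1503.00323, 2015. All statements about this paper refer to the arXiv version dated February 2015.

\bibitem{nhr}
Z.~Noumir, P.~Honeine, and C.~Richard, ``One-class machines based on the coherence criterion,'' in {\em Proc. IEEE Statistical Signal Processing Workshop}, 2012.

\bibitem{honeine}
P.~Honeine, ``Approximation errors of online sparsification criteria,'' arXiv:1409.6046, 2014.

\bibitem{kohout}
J.~Kohout, ``A fixed-landmark approximation of the maximum mean discrepancy: guarantees and position among MMD estimators,'' arXiv:2612.22417, 2026.

\bibitem{dhp}
J.~Dick, A.~Hinrichs, and F.~Pillichshammer, ``Proof techniques in quasi-Monte Carlo theory,'' arXiv:1403.7334, 2014.

\end{thebibliography}

\end{document}
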